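\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\CC}{\mathcal{C}}

\begin{document}

\title{Hardness of Approximating Capacity Under Switchover on Time-Varying Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server that moves freely among $N$ parallel queues attains the whole capacity region $\CC$ by running Max-Weight. When moves take time and links vary, the known throughput-optimal policies solve an exponentially large decision process, and simple rules aim at a scaled region $\zeta\CC$ instead. We prove conditional worst-case limits on $\zeta$. For independent Markov ON/OFF links with polynomially many states and fixed symmetric delays, the randomized Exponential Time Hypothesis implies that no scheduler with polynomial computation and backlog guarantees a constant $\zeta$, or any $\zeta=\omega(\log\log N/\log N)$. If the delays are driven by common noise, such a scheduler cannot guarantee $\zeta=N^{-1+\epsilon}$ unless $\mathsf{PSPACE}=\mathsf{BPP}$, even when every switch takes one or two slots. Under the Merlin--Arthur versions of these assumptions, both limits extend to schedulers that have unlimited preprocessing and backlog but decide by polynomial-size circuits. For this class, on systems of polynomial size, the first limit is tight up to a factor $\log\log N$ and the exponent in the second is optimal.
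\end{abstract}

\section{Introduction}
\label{sec:intro}

Many communication systems share one steerable transmitter among queues with \emph{time-varying links} and \emph{pair-dependent switching delays}. Either feature alone can be handled simply. Max-Weight exploits link variation, and long visits amortize switching. Together they force the scheduler to decide where the server should be before it knows which links will be usable. The basic question is whether Max-Weight has a counterpart here: a rule that is cheap to run and secures a fixed share of capacity however large the network is.

Mohammadalizadeh and Karl \cite{aci} meet this question in a free-space optical backhaul, where a relay drone steers one beam among several receivers. Their switching delays are inhomogeneous, observed and statistically dependent. They propose an index rule, ACI, and argue that it stabilizes $\zeta\CC$ for a factor $\zeta$ that depends only on two tuning parameters and the largest delay. We show that, under complexity assumptions, no tractable rule has a guarantee of this kind in general.

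The obstruction is already present in the classical model, with independent links and constant delays. This case offers little material for a reduction. The server cannot affect the links, the links cannot affect each other or the delays, and the server may always wait or turn back. If the future link states were known, maximizing the total service would be a longest-path problem in an acyclic graph. We nevertheless make the server act as the prover in an interactive proof.

We (i) prove that, with independent links and fixed symmetric delays, polynomial computation and backlog cannot secure $\zeta=\omega(\log\log N/\log N)$ under the Exponential Time Hypothesis (Theorem~\ref{thm:fixed}); (ii) prove that dependent delays of one or two slots make even the factor $N^{-1+\epsilon}$ PSPACE-hard (Theorem~\ref{thm:dep}); (iii) extend both limits, under Merlin--Arthur assumptions, to polynomial-size controllers obtained by any amount of offline computation; and (iv) show that both limits are nearly attained by such controllers (Section~\ref{sec:eval}). The hard systems are purpose-built. They limit general guarantees and do not predict the performance of a particular gimbal.

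\section{Related Work}

Without switching delay, serving the longest connected queue is throughput-optimal \cite{te}. The closest work to ours is that of \c{C}elik, Le and Modiano \cite{clm}, who combined switching delay with Markov links. They characterize the capacity region by state-action frequencies and approach it with a frame-based policy whose linear program grows exponentially in $N$. They also prove that a myopic rule achieves $90\%$ of the region for two symmetric Gilbert--Elliott links. For the related restless bandit problem, constant-factor algorithms exist in structured cases \cite{gms}, and general travel costs have been treated by relaxations and heuristics \cite{ldf}. We know of no earlier inapproximability result for the model of \cite{clm} with pair-dependent delays. The hardness of restless bandits \cite{pt} uses arms that respond to the controller, and that of low-delay scheduling \cite{stt} uses a hard problem within each slot. Neither is available here. Yan and Varma \cite{yv} recently proved hardness within a small constant factor for throughput in a different model, matching with abandonment.

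Deriving inapproximability of stochastic control from proof systems goes back to Condon et al.\ \cite{cfls}. We use the sum-check protocol \cite{lfkn}, low-degree extensions \cite{bfls}, and fingerprints in the spirit of memory checking \cite{blum}. Protocols among several limited parties also underlie parameterized inapproximability \cite{klm}. The new step in Theorem~\ref{thm:fixed} is to enforce a protocol whose verifier never sees a coin, using only the times at which independent links reveal their prospects. Theorem~\ref{thm:dep} builds more directly on $\mathsf{IP}=\mathsf{PSPACE}$ \cite{shamir,shen}.

\section{System Model}

\subsection{Queueing Formulation}

There are $N$ queues and one server, and time is slotted. The environment $Z(t)$ is a finite, irreducible, aperiodic and stationary Markov chain. It is uncontrolled and is observed at the start of slot $t$. It determines link rates $R_i(t)\in\{0,1\}$ and integer delays $\tau_{ij}(t)\ge1$.

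A server at queue $i$ either stays and \emph{offers} $\mu_i(t)=R_i(t)$, or switches to a queue $j$. In the second case it offers nothing for $\tau_{ij}(t)$ slots and is then at $j$. Its \emph{position} in slot $t$ is the queue it is at, or travelling to, when the slot begins. The position is therefore fixed before $Z(t)$ is drawn. Arrivals $A_i(t)$ are independent Bernoulli variables with means $\lambda_i$, independent of $Z$, and
\begin{equation}
Q_i(t+1)=\big(Q_i(t)-\mu_i(t)\big)^++A_i(t),\quad Q_i(0)=0.
\end{equation}
The system is \emph{stable} if $\E Q_i(t)/t\to0$ for all $i$.

As in \cite{clm}, capacity is described by the saturated system. The region $\CC$ is the closure of the set of $\lambda\ge0$ for which some causal policy satisfies
\begin{equation}
\liminf_{t\to\infty}\frac1t\sum_{u<t}\E\mu_i(u)\ge\lambda_i\quad\text{for all }i.
\end{equation}
The \emph{sum capacity} is $\max_{\lambda\in\CC}\sum_i\lambda_i$. To approximate it within $\zeta\le1$ is to output a number between $\zeta$ times this value and the value itself.

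\subsection{Link and Switching Time Models}

The rate $R_i(t)$ is a function of a link state $X_i(t)$. The $X_i$ are \emph{independent} Markov chains with explicitly given transition matrices. We use two models of switching.
\begin{itemize}
\item \textbf{Fixed delays.} The $\tau_{ij}$ are constants, and $Z=(X_1,\dots,X_N)$.
\item \textbf{Dependent delays.} There is an i.i.d.\ noise sequence $\xi(t)$, independent of the links. Each $\tau_{ij}(t)$ is a tabulated function of $\xi(t-1)$ and $\xi(t-\ell_{ij})$ for a given lag $\ell_{ij}\ge0$. The state $Z(t)$ also contains the noise back to the largest lag.
\end{itemize}
The \emph{size} $n$ is the length of the input. Delays, lags, a bound on the mixing time of $Z$, and the numerators and denominators of all probabilities and rates are written in unary. Hardness thus cannot come from large numbers or slow mixing. All our hard systems have $n=N^{O(1)}$. We write $[k]=\{1,\dots,k\}$.

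\section{Scheduling Approaches and Their Limits}

\subsection{Max-Weight as a Benchmark for Tractability}

Max-Weight needs little computation per slot and keeps the backlog small. Both properties matter, because an exponential computation can be spread over exponentially many slots \cite{tass}. We consider two notions of tractability.

An algorithm that is given the system and $\lambda$ has \emph{factor $\zeta(N)$ and cost $\Gamma(n)\ge n$} if it produces its first $t$ decisions in time $(\Gamma t)^{O(1)}$ and, whenever $\lambda\in\zeta\CC$,
\begin{equation}
\label{eq:backlog}
\frac1t\sum_{u<t}\sum_i\E Q_i(u)\le\Gamma\quad\text{for all }t.
\end{equation}
It may be randomized. It is \textbf{efficient} if $\Gamma$ is a polynomial.

A \textbf{compact} scheduler is a family of policies, one for each system and $\lambda$, with the following property. Fix a window of $F$ slots, the entire history before it, and the arrivals in it. Then the decisions in the window can be generated by $F$ randomized Boolean circuits of total size $(nF)^{O(1)}$, where each circuit reads the current $Z$ and the outputs of the earlier ones. The circuits may depend arbitrarily on the system, $\lambda$ and the fixed data. The scheduler has \emph{factor} $\zeta(N)$ if it is stable whenever $\lambda\in\zeta\CC$.

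Compactness puts no limit on backlog or on the effort spent finding the circuits. It covers polynomial-size learned controllers. It also covers index rules whose scores depend on the position, a backlog, a link state and a delay, since all comparisons that can arise in a window can be tabulated.

We use the randomized Exponential Time Hypothesis (ETH) in this form: for some $\delta>0$, no bounded-error algorithm decides 3-colorability of $m$-vertex graphs in time $O(2^{\delta m})$. It follows from the usual form for 3-SAT \cite{ipz}. A \emph{Merlin--Arthur (MA) proof} is a certificate checked by a bounded-error algorithm. The stronger hypothesis MA-ETH says that, for some $\delta>0$, non-3-colorability has no MA proofs checkable in time $O(2^{\delta m})$. Williams \cite{williams} discusses hypotheses of this type. His protocols halve the exponent of exhaustive search, which refutes the ``strong'' variant but not this one.

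\subsection{From a Throughput Gap to a Limit on Scheduling}

Consider a system with some \emph{marked} queues and rationals $g,\rho\in(0,\frac12]$, included in its description. Call it
\begin{itemize}
\item \emph{good} if $\CC$ contains the vector that divides the total rate $g$ equally among the marked queues;
\item \emph{bad} if, from every initial state and for every $t$, every policy offers at most $\rho gt+n$ packets in expectation during $t$ slots.
\end{itemize}

\begin{lemma}
\label{lem:gap}
Let $\zeta\ge2\rho$. Approximating the sum capacity within $\zeta$ distinguishes good systems from bad ones. A scheduler with factor $\zeta$ and cost $\Gamma$ distinguishes them in randomized time polynomial in $\Gamma(n^{O(1)})$. A compact scheduler with factor $\zeta$ yields polynomial-time MA proofs that a system is good rather than bad.
\end{lemma}

\begin{proof}
The sum capacity is at least $g$ in a good system and at most $\rho g$ in a bad one. This gives the first claim. For the others, let $\lambda$ divide the total rate $2\rho g$ equally among the marked queues. In a good system, $\lambda\in\zeta\CC$.

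In a bad system $\sum_i\E Q_i(u)\ge\rho gu-n$. Hence the left side of \eqref{eq:backlog} exceeds $\Gamma+3$ for some $t=O(\Gamma/(\rho g))$, whereas it is at most $\Gamma$ in a good system. Backlogs up to time $t$ total at most $Nt$, so $O(N^2t^2)$ simulations tell the two cases apart.

For a compact scheduler, put $F=\lceil4n/(\rho g)\rceil$. In a good system, stability forces a long-run offer of at least $2\rho g$ per slot. Some window of $F$ slots therefore has expected offer at least $\frac74\rho gF$. By averaging, this also holds for some fixed history, initial state of the window, and arrivals in it. The certificate is that state together with the circuits. In a bad system, any state and circuits define a causal policy, with expected offer at most $\rho gF+n\le\frac54\rho gF$. Polynomially many simulations distinguish these values.
\end{proof}

\subsection{The Limit Under Fixed Delays}

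\begin{theorem}
\label{thm:fixed}
Consider systems of size $N^{O(1)}$ with independent Markov ON/OFF links and fixed symmetric delays. Let $\zeta(N)=\omega(\log\log N/\log N)$.
\begin{enumerate}
\item[(a)] Under ETH, the sum capacity cannot be approximated within $\zeta$ in polynomial time, and no efficient scheduler has factor $\zeta$.
\item[(b)] Under MA-ETH, no compact scheduler has factor $\zeta$.
\item[(c)] Under ETH, no scheduler with a constant factor has cost $n^{o(\sqrt{\log n})}$.
\end{enumerate}
The statements remain true if the delays must satisfy the triangle inequality.
\end{theorem}

We reduce from finding a $\kappa$-clique in a graph $G$ with $v$ vertices. Put $y=\lceil\log_2v\rceil$, assume that $y$ is large, and let
\begin{equation}
2\le\kappa\le\sqrt y,\qquad \kappa\le k\le y.
\end{equation}
Until the parameters are chosen in the last step, all implicit constants are absolute.

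The position of the server will be the memory of a verifier, and its moves will be the messages of a prover who claims that $G$ has no $\kappa$-clique. The links toss the coins. Since the delays are fixed, the verifier learns the coins only from the prover, who may lie. We first make every lie leave a lasting trace, and then make that trace cost throughput.

\subsubsection{A Game Whose Verifier Sees No Coins}
The game has $P$ steps and involves $k$ \emph{holders}. Each holder follows a fixed timetable, tosses its own coins, receives no input, and ends with a tag $\theta_j\in[W]$. In each step the prover, who sees everything that has happened in earlier steps, sends a message to a deterministic verifier. The verifier updates its memory or rejects. The game \emph{finishes} if the verifier never rejects and the prover never quits. The memory then contains tags $c_1,\dots,c_k\in[W]$. Holder $j$ is \emph{matched} if the game finishes with $c_j=\theta_j$.

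\begin{lemma}
\label{lem:game}
There is such a game with $y^2\le P<W$ and $\log W=O(\log\binom k\kappa+\log y)$ that has the following properties.
\begin{enumerate}
\item[(a)] States and messages have $O(y+k\log W)$ bits, and all transition tables can be computed in time $2^{O(y+k\log W)}$.
\item[(b)] If $G$ has no $\kappa$-clique, some prover always matches all holders.
\item[(c)] If $G$ has a $\kappa$-clique, every prover matches at most $\kappa$ holders in expectation.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H=\{0,\dots,\lceil y^{1/4}\rceil-1\}$ and $D=\lceil y/\log_2|H|\rceil$. Identify the vertices with distinct points of $H^D$, and treat the other points as isolated vertices. For a prime $q\in[y^3,2y^3]$, let $\hat E(z,z')$ be the polynomial over $\F_q$, of degree less than $|H|$ in each variable, that agrees with the adjacency function on $H^D\times H^D$. Define
\begin{equation}
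\Phi(z_1,\dots,z_\kappa)=\prod_{a<b}\hat E(z_a,z_b).
\end{equation}
Its degree in each of its $\kappa D$ variables is less than $\kappa|H|$. Its sum over $H^{\kappa D}$ is the number of ordered $\kappa$-cliques modulo $q$. A point of $\F_q^D$ takes $O(y)$ bits, and so does a univariate polynomial of degree less than $\kappa|H|$.

\emph{Runs.} Fix $y^2$ primes in $[y^3,2y^3]$. For each of them and each $\kappa$-set $J=\{j_1,\dots,j_\kappa\}\subseteq[k]$, the game contains one run of sum-check. The runs take place one after another, and each starts from the claim that the sum is $0$.

Holder $j_a$ supplies the coordinates of $z_a$ and stores them for the duration of the run. The round for one coordinate has three steps.
\begin{enumerate}
\item The prover sends a polynomial of degree less than $\kappa|H|$. The verifier rejects unless its sum over $H$ equals the current claim.
\item The holder draws the coordinate uniformly from $\F_q$.
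\item The prover reports the coordinate. The verifier appends the report to a buffer and takes the value of the polynomial there as the new claim.
\end{enumerate}
After the $D$ rounds for $z_a$, the buffer is \emph{audited} against holder $j_a$, as described below, and cleared. After all rounds, the verifier takes each pair $a<b$ in turn. The prover writes $z_a$ and $z_b$ into two buffers, both are audited, and the verifier multiplies an accumulator, initially $1$, by $\hat E$ of the buffers. It rejects unless the final product equals the claim.

\emph{Audits.} An audit takes two steps, so the total number $P$ of steps is already determined and satisfies $y^2\le P\le\binom k\kappa y^{O(1)}$. Choose a prime $r\in[P^3,2P^3]$, put $W=r^2$, and identify $[W]$ with $\F_r^2$. For a bit string $w$ let $h_s(w)=\sum_iw_is^i\in\F_r$. Initially $c_j=\theta_j=(0,0)$.

To audit a buffer $z'$ against holder $j$, who stores $z$, the holder draws $s\in\F_r$ uniformly and the prover then reports a value $s'$. The holder and the verifier update
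\begin{equation}
\theta_j\leftarrow\big(s,h_s(\theta_j,z)\big),\qquad
c_j\leftarrow\big(s',h_{s'}(c_j,z')\big).
\end{equation}
The arguments are encoded as strings of one fixed length, which is $O(y+\log P)\le P$.

The verifier stores $k$ tags, two buffers, one polynomial and two field elements. This gives (a). The honest sum-check prover, reporting truthfully, gives (b).

\emph{Soundness.} An audit \emph{collides} if $(c_j,z')\ne(\theta_j,z)$ but $h_s$ takes the same value on both. The two strings are fixed before $s$ is drawn, so this has probability at most $P/r$. The probability that any audit collides is at most $P^2/r\le1/(2k)$.

Without a collision, tags that agree after an audit must have agreed before it, and the buffer must have been correct. By backward induction, every buffer audited against a matched holder was correct.

Call a round \emph{lucky} if the prover's polynomial differs from the true partial-sum polynomial but agrees with it at the coordinate then drawn. Here the true polynomial is formed from the holders' actual earlier coordinates. Given the past, a run contains a lucky round with probability at most $\kappa D\cdot\kappa|H|/q\le\frac12$.

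Suppose that $G$ has a $\kappa$-clique. The number of ordered cliques lies between $1$ and $2^{y^{3/2}}$, so at least $y^2-y^{3/2}$ of our primes do not divide it. For these primes the initial claim is false.

Suppose also that no audit collides and that all holders in some $\kappa$-set $J$ are matched. In the runs for $J$, all coordinates were then reported correctly, and the last claim equals the true value of $\Phi$. A false claim can turn into a true one only in a lucky round. So each of these runs that starts from a false claim contains a lucky round. By a union bound over $J$, this has probability at most $2^k2^{-(y^2-y^{3/2})}\le1/(2k)$.

Thus $\kappa$ or more holders are matched with probability at most $1/k$. The expected number of matched holders is at most $(\kappa-1)+k\cdot\frac1k=\kappa$.
\end{proof}

\subsubsection{The Queueing System}
Each link will have to win two lotteries in order to turn ON. A larger tag $\theta_j$ postpones the first lottery and advances the second. The server must commit to the link twice, at deadlines that depend in the same way on $c_j$. If $c_j\ne\theta_j$, one of the two commitments is made before its lottery is drawn.

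Set
\begin{equation}
U=7kW,\quad L=5U,\quad p=\frac1{k^2L},\quad s_a=7W(a-1)
\end{equation}
for $a\in[k]$. The marked queues form $k^2$ \emph{pools}, indexed by $(a,i)\in[k]^2$, of $4k/p$ queues each.

\emph{The program.} Consider the following nondeterministic program of $L$ steps. It begins with $k$ blocks. Block $a$ acts as follows.
\begin{itemize}
\item Step $s_a+1$ \emph{names} one link from each of the pools $(a,1),\dots,(a,k)$. These links form the \emph{batch}.
\item Steps $s_a+W+1,\dots,s_a+W+P$ run the verifier of Lemma~\ref{lem:game}. Every message that it does not reject is a legal choice. This gives each link $j$ of the batch a tag $c_j$.
\item For $c\in[W]$, step $s_a+2W+c$ may \emph{promote} one link of the batch with $c_j=c$, provided that none has been promoted in this block.
\item Step $s_a+7W$ \emph{erases} all data of the block except the name and tag of the promoted link, if there is one.
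\end{itemize}
After the blocks, for $c\in[W]$, step $2U+W+1-c$ may declare a promoted link with $c_j=c$ the \emph{winner}, provided that there is none yet. Step $L$ leads to the winner's queue, and is not available if there is no winner. All other steps leave the memory unchanged.

\emph{Queues and delays.} For $0\le i<L$, each memory content reachable after $i$ steps is a queue in \emph{layer} $i$. These queues are waypoints, with no traffic and with links that are always OFF. Layer $0$ is a single root. The marked queues form layer $L$. The delay between the two ends of a legal step is $1$ in both directions. Every other delay is $L+1$.

\emph{Links.} A link $j$ in pool $(a,i)$ has a sleep state, from which it \emph{wakes} into phase $s_a$ with probability $p$ per slot. Its phase then grows by one per slot up to $L$, after which it sleeps again. On entering phases $s_a+W+1,\dots,s_a+W+P$ it performs the steps of holder $i$, and so obtains a tag $\theta_j$. It later draws two independent bits, each equal to $1$ with probability $1/k$:
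\begin{equation}
\begin{aligned}
b_j&\ \text{on entering phase } s_a+2W+\theta_j-1,\\
b'_j&\ \text{on entering phase } 2U+W-\theta_j.
\end{aligned}
\end{equation}
The link is ON exactly when it is in phase $L$ and $b_j=b'_j=1$.

Say that the server is \emph{on schedule} for $j$ while its layer equals the phase of $j$. Step $i$ is chosen in layer $i-1$. A server on schedule therefore faces the following rule:
\begin{equation}
\label{eq:deadlines}
\begin{aligned}
b_j\text{ is drawn by the time $j$ is promoted}&\iff c_j\ge\theta_j,\\
b'_j\text{ is drawn by the time $j$ is declared}&\iff c_j\le\theta_j.
\end{aligned}
\end{equation}

On its reachable states each link is irreducible and aperiodic. From any state it is asleep $L+1$ slots later with probability at least $\frac12$, so the environment mixes in time $O(L\log N)$. The program stores at most $2k$ names and tags, of $O(\log W)$ bits each, besides the verifier's memory. The system thus has size $2^{O(y+k\log W)}$ and can be built in that time. Put
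\begin{equation}
g=\frac1{32L},\qquad\rho=\frac{1800\,\kappa}{k}.
\end{equation}

\subsubsection{Without a Clique the System Is Good}
Start from the root every $2L+2$ slots and move forward in every slot. On reaching layer $s_a$, check whether each pool of block $a$ has a link in phase $s_a$. A link is in that phase with stationary probability at least $p/2$. The check therefore succeeds with probability at least $1-ke^{-2k}\ge\frac12$.

If it succeeds, name one such link from each pool uniformly at random and play the honest prover. Then $c_j=\theta_j$ throughout the batch. By \eqref{eq:deadlines} the server can promote the first link that shows $b_j=1$. If the check fails, name arbitrary links, play against privately simulated holders, and promote nobody.

After the blocks, declare the first promoted link that shows $b'_j=1$. Serve it in layer $L$, where it is ON, and return to the root. If there is no winner, return without serving.

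Fix a pool $(a,i)$. It receives an offer if the check for block $a$ succeeds, its named link is the only one in the batch with $b_j=1$, and that link is the only promoted one with $b'_j=1$. This has probability at least $\frac12(ek)^{-2}\ge1/(15k^2)$. The policy treats the links within a pool symmetrically, and $1/(15(2L+2))>g$. So the system is good.

\subsubsection{With a Clique the System Is Bad}
A queue \emph{mentions} link $j$ if it is the queue of $j$, or if its memory contains $j$ in the current batch or among the promoted links. Each queue mentions at most $2k$ links. We first show that waiting and moving backward do not help.

\begin{lemma}
\label{lem:schedule}
Let a link $j$ of block $a$ wake in slot $u$, and suppose that the position in slot $u$ does not mention $j$. If the server offers a packet to $j$ in slot $u+L-s_a$, then it is on schedule for $j$ from slot $u$ onward.
\end{lemma}

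\begin{proof}
A switch of length $L+1$ begun in slot $u$ or later ends too late. The position therefore changes only by unit moves. Let the \emph{lead} be the layer of the position minus the phase of $j$. The lead never increases and ends at zero, so it is never negative.

Consider the last move into the set of queues that mention $j$. It is a forward naming step, a reversed erasing step of block $a$, or a reversed step $L$.

In the second case the server reaches layer $s_a+7W-1$ with $j$ in the batch but not promoted. Layers $s_a+3W$ to $s_a+7W-1$ consist of disjoint paths with constant memory. The forward exit of this path does not mention $j$, so the server must walk back to layer $s_a+3W$. By then the phase is at least $s_a+4W-1$, and the lead is negative.

In the third case the server reaches layer $L-1$ with a winner other than $j$. For the same reason it must walk back to layer $2U+W$. This takes $3U-W-1>2U+W$ slots, and again the lead is negative.

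The move is therefore the naming step out of layer $s_a$. A nonnegative lead forces it to occur in slot $u$, with lead zero. The lead then stays zero.
\end{proof}

Fix any initial state and any policy. We divide the offers in slots $0,\dots,t-1$ into four classes.

\emph{Links that woke in slot $0$ or earlier.} They account for at most $L+1$ offers.

\emph{Links that were mentioned when they woke.} The position is fixed before the links move, so these account for at most $2kpt$ offers in expectation.

By Lemma~\ref{lem:schedule}, every other offer ends an unbroken forward run from a layer $s_a$. In this run the link $j$ is named, promoted and declared on schedule.

\emph{Such offers with $c_j\le\theta_j$.} Call $W$ consecutive forward moves from a layer $s_a$ an \emph{attempt}. Attempts do not overlap in time, so there are at most $t/W$ of them. Condition on the history at the end of one. Call a link of the batch \emph{live} if the server is on schedule for it, and replace the other links by independent fictitious holders.

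The server's further forward moves define a prover for Lemma~\ref{lem:game}, who quits as soon as the server does anything else. At most $\kappa$ live links are matched in expectation. Both bits of a matched link are drawn after the game, so it turns ON with probability $1/k^2$. Moreover, this forward run promotes at most one live link. If that link has $c_j<\theta_j$, neither of its bits has been drawn at that moment, and it too turns ON with probability $1/k^2$. Each attempt thus contributes at most $(\kappa+1)/k^2$ offers in expectation.

\emph{Such offers with $c_j>\theta_j$.} The declaration ends an unbroken forward run from layer $U$, which has more than $U$ moves. A forward run contains only one declaration, so there are at most $t/U$ declarations of this kind. By \eqref{eq:deadlines}, $b'_j$ has not yet been drawn. Each of them therefore leads to an offer with probability at most $1/k$.

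Since $L=35kW=5U$ and $\kappa\ge2$, the expected total is at most
\begin{align}
&L+1+t\Big(2kp+\frac{\kappa+1}{k^2W}+\frac1{kU}\Big)\nonumber\\
&\qquad=L+1+t\,\frac{35\kappa+42}{kL}\le n+\rho gt.
\end{align}
So the system is bad.

\subsubsection{Choice of Parameters}
\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Take a graph with $m$ vertices and split them into $\kappa$ nearly equal groups. Let $G$ have one vertex for each proper 3-coloring of each group, and join compatible colorings of different groups. Add isolated vertices until $v=\kappa3^{\lceil m/\kappa\rceil}$. Then $G$ has a $\kappa$-clique exactly when the graph is 3-colorable. Our system is bad if the graph is 3-colorable and good if it is not.

For (a) and (b), fix $\kappa$ and let $k=\lfloor y/(\kappa\log_2y)\rfloor$. Then $\log W=O(\kappa\log y)$, so $k\log W=O(y)$ with a constant independent of $\kappa$. Add OFF queues at delay $L+1$ from all others so that $N=2^{Cy}$ for an absolute constant $C$. Then $n=N^{O(1)}=2^{O(m/\kappa)}$, and for large $m$
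\begin{equation}
\rho=O\Big(\frac{\kappa^2\log\log N}{\log N}\Big)\le\frac{\zeta(N)}2.
\end{equation}
If (a) or (b) failed, Lemma~\ref{lem:gap} would give an algorithm, or MA proofs, for non-3-colorability with running time $2^{C'm/\kappa}$. The constant $C'$ does not depend on $\kappa$. A large $\kappa$ contradicts the corresponding hypothesis.

For (c), let the constant factor be $\zeta$. Take $\kappa=\lfloor m^{1/3}\rfloor$ and $k=\lceil3600\kappa/\zeta\rceil$. Then $y=\Theta(m^{2/3})$, $\kappa\le\sqrt y$ and $2\rho\le\zeta$. Also $\log W=O(k+\log y)=O(\sqrt y)$, so again $n=2^{O(y)}$, and we pad as before. A cost of $n^{o(\sqrt{\log n})}$ would decide 3-colorability in time $2^{o(y^{3/2})}=2^{o(m)}$.

Finally, replace the delays by shortest-path distances. A policy for the new system can be imitated in the old one by following shortest paths. A policy for the old system can be imitated in the new one by waiting. Good and bad systems therefore remain so.
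\end{proof}

\subsection{The Limit Under Dependent Delays}

When the delays depend on common noise, the verifier can read the coins itself. The gap then becomes polynomial, even though every queue is always within two slots of every other.

\begin{theorem}
\label{thm:dep}
Fix $\epsilon>0$. Consider systems of size $N^{O(1)}$ with dependent, possibly asymmetric delays $\tau_{ij}(t)\in\{1,2\}$ and independent links with at most three states. Let $\zeta=N^{-1+\epsilon}$. Approximating the sum capacity within $\zeta$ is PSPACE-hard. No efficient scheduler has factor $\zeta$ unless $\mathsf{PSPACE}=\mathsf{BPP}$, and no compact scheduler has factor $\zeta$ unless $\mathsf{PSPACE}=\mathsf{MA}$. For links with at most two states, the same holds with $\zeta=N^{-1/2+\epsilon}$.
\end{theorem}

Either equality would collapse the polynomial hierarchy.

\subsubsection{A Verifier With Few States}
Take a quantified Boolean formula of length $m$. We may assume that it is prenex, with a 3-CNF matrix in which each variable occurs a bounded number of times. This is arranged by copying variables under innermost existential quantifiers.

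For such a formula, Shen's protocol \cite{shen} has $O(m^2)$ rounds over a field $\F_q$. In each round the prover sends a univariate polynomial of bounded degree. The verifier checks it against the current claim using at most one earlier coin, and evaluates it at a fresh coin to obtain the next claim. The final test multiplies the clause polynomials and can read the coins one at a time. Completeness is perfect, and the soundness error is $O(m^2/q)\le\frac12$ for a prime $q=O(m^2)$. We repeat the protocol $m$ times in sequence.

If the verifier may reread its coins, it needs to store only a constant number of field elements. This space-bounded view is due to Shamir \cite{shamir}. We thus obtain, in polynomial time, a program with $S=m^{O(1)}$ states in layers $1,\dots,L$ and the following properties.
\begin{itemize}
\item Layer $1$ is the initial state and layer $L$ is the accepting state. On reaching layer $i$, a uniform coin $\omega_i\in\F_q$ is revealed.
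\item The prover chooses the next state. The legal successors of a state $\sigma$ in layer $i$ depend only on $\sigma$ and on one coin $\omega_{i-\ell(\sigma)}$, where $0\le\ell(\sigma)<i$.
\item If the formula is true, some prover always reaches layer $L$. If it is false, no prover does so with probability above $2^{-m}$.
\end{itemize}

\subsubsection{Keys That Prevent Shortcuts}
\begin{proof}[Proof of Theorem~\ref{thm:dep}]
Let $K=m^C$ for a large even constant $C=C(\epsilon)$, and let $m$ be so large that $2^m\ge K$. The noise $\xi(t)=(\omega(t),\chi(t))$ is uniform on $\F_q\times[K]$.

The queues are a root, a waypoint $(\sigma,c)$ for each state $\sigma$ and each \emph{key} $c\in[K]$, and $K$ marked targets. Thus $N=1+K(S+1)$. Only targets are ever ON. A target moves from sleep to alert with probability $1/K$ per slot, is ON in the next slot, and then sleeps again.

A switch begun in slot $t$ takes one slot, and is called \emph{fast}, in these cases:
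\begin{itemize}
\item from the root to a waypoint in layer $1$;
\item from $(\sigma,c)$ to $(\sigma',c')$, if $c=\chi(t-1)$ and $\sigma'$ is a legal successor of $\sigma$ for the coin $\omega(t-\ell(\sigma))$;
\item from $(\sigma,c)$ to a target, if $c=\chi(t-1)$ and $\sigma$ is accepting.
\end{itemize}
All other switches take two slots.

Suppose that the formula is true. The server leaves the root, follows the honest prover, and in each slot $t$ picks the next key $c'=\chi(t)$. All its moves are then fast. When it is in layer $L$, some target is alert with probability $1-(1-\frac1{K+2})^K>\frac12$. It moves to a uniformly chosen alert target if there is one, serves it, and returns to the root. Repeating this every $L+4$ slots shows that the system is good with $g=1/(2L+8)$.

Suppose that the formula is false, and consider an offer to target $j$ in slot $u+1\ge2$. If the position in slot $u$ was already $j$, it was fixed before $j$ became alert. Such an offer has probability at most $1/K$ per slot.

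Otherwise a fast switch to $j$ began in slot $u$. Let $u_0$ be the first slot of the maximal string of consecutive fast switches that ends with it. No fast switch leaves a target, so different offers have different $u_0$. At most two have $u_0\le1$. For a given $u_0\ge2$ there are two possibilities.
\begin{itemize}
\item The string starts at the root. It is then an accepting play on fresh coins, which has probability at most $2^{-m}\le1/K$.
\item The string starts at a waypoint $(\sigma,c)$. By maximality, the server spent slot $u_0-1$ waiting there or completing a slow switch to it. This waypoint was therefore its position before $\chi(u_0-1)$ was drawn. The required equality $c=\chi(u_0-1)$ has probability $1/K$.
\end{itemize}
The expected offer in $t$ slots is thus at most $4+3t/K$. The system is bad with $\rho=3(2L+8)/K$. This is at most $m^{O(1)}/N$ with an exponent independent of $C$, so $2\rho\le N^{-1+\epsilon}$ for large $C$. Lemma~\ref{lem:gap} gives the three claims.

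For two-state links, let a target go from OFF to ON with probability $1/K$ and stay ON with probability $K^{-1/2}$. Its stationary ON probability is at least $1/K$. The honest server moves to a target that is currently ON, which gives $g=K^{-1/2}/(2L+8)$. A target chosen on the basis of slot $u-1$ is ON in slot $u+1$ with probability at most $2/K$. The bound for a false formula becomes $4+4t/K$, so $\rho\le m^{O(1)}/\sqrt N$.
\end{proof}

\section{Evaluation of the Bounds}
\label{sec:eval}

We first compare the two limits with what compact schedulers can achieve. Let $\pi_j=\Pr[R_j(t)=1]$, so that $\lambda_j\le\pi_j$ for all $\lambda\in\CC$.

With delays in $\{1,2\}$, a fixed timetable can stay at each queue once every $3N$ slots. It offers at least $\pi_j/(3N)$ per slot to queue $j$, so it has factor $\Omega(1/N)$. The exponent $-1$ in Theorem~\ref{thm:dep} is therefore optimal. Unless $\mathsf{PSPACE}=\mathsf{MA}$, no compact scheduler improves the worst-case guarantee of channel-blind round robin by a factor $N^\epsilon$.

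For fixed delays, the following complement shows that Theorem~\ref{thm:fixed}(b) is tight up to the factor $\log\log N$ when $n=N^{O(1)}$. Its rounding step follows the treatment of approximate state-action frequencies in \cite{ay}.

\begin{proposition}
For independent links and fixed delays, some compact scheduler has factor $\Omega(1/\log n)$.
\end{proposition}

\begin{proof}
Fix $\lambda\in\CC$ and put $T=4n^2$. A server state is a position together with a remaining switching time. There are at most $2n^2$ state-action pairs $a$.

\emph{A policy for one frame.} Take a policy, the leader, whose long-run rates are at least $0.9\lambda$. Look at it during $T$ slots that begin at a uniformly random time in a long interval. In the second half it offers each queue $j$ at least $0.8\lambda_jT/2$ in expectation.

A server that starts at queue $1$ can simulate this leader, sampling its past conditionally on the present link states. In each of $n$ rounds of $2n$ slots, the server goes to a uniformly random queue and waits. Once it meets the leader, it copies it. The leader is at some queue at least once in any $n$ consecutive slots. Given the leader's path and the links, they therefore meet in the first half with probability at least $1-1/e$. This policy $\Pi$ offers each $j$ at least $\lambda_jT/4$.

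\emph{Superposition.} For a slot $t$ and a pair $a$, let $w$ be the probability that $\Pi$ uses $a$ in slot $t$. Let $f_j(x_j)$ be the same probability given $X_j(t)=x_j$. For $0<\eta<1$ define
\begin{equation}
z_t(a,x)=w+\eta\sum_j\big(f_j(x_j)-w\big).
\end{equation}
Both $w$ and each $f_j$ satisfy the initial condition and, by independence, the linear balance equations. Hence so does $z$. That is, for every server state $\sigma$,
\begin{equation}
\sum_{a\text{ at }\sigma}z_{t+1}(a,x)=\sum_{a\text{ into }\sigma}\E\big[z_t(a,X(t))\mid X(t+1)=x\big].
\end{equation}
If $a$ is ``stay at $j$'', then $\E[z_t(a,X)R_j]\ge\eta\E[f_jR_j]$. So $z$ promises each queue at least $\eta$ times the offer of $\Pi$.

The negative part $z^-$ is small. If $w=0$, then $z=0$. Otherwise put $u_l=f_l(X_l)/w$, which has mean $1$. Relative entropy with respect to a product measure is superadditive, so $\sum_l\E[u_l\ln u_l]\le\ln(1/w)$. Comparing second derivatives gives $e^{1-u}+u-2\le u\ln u-u+1$ for $u\ge0$. Hence $\prod_{l\ne j}\E e^{1-u_l}\le1/w$ for every $j$. Now $z<0$ requires $\sum_{l\ne j}(1-u_l)>1/\eta-1$, and always $z^-\le nw$. Markov's inequality gives
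\begin{equation}
\label{eq:neg}
\E\big[z_t^-(a,X(t))\mid X_j(t)\big]\le ne^{1-1/\eta}.
\end{equation}

\emph{Rounding.} In each server state, choose $a$ with probability proportional to $z_t^+(a,X(t))$, or arbitrarily if these all vanish. Let $G_t(a,x)$ be the resulting probability of $a$ given $X(t)=x$, and let $\Delta_t(x)=\sum_a(z_t-G_t)^+$. Within one server state, proportionality gives $\sum_a(z_t^+-G_t)^+=(\sum_az_t^+-\sum_aG_t)^+$. Together with the balance equations, and with $\Delta_{-1}=0$, this yields
\begin{equation}
\Delta_t(x)\le\E\big[\Delta_{t-1}(X(t-1))\mid X(t)=x\big]+\sum_az_t^-(a,x).
\end{equation}
Storing the tables and the sampling probabilities to $O(\log n)$ bits adds only an arbitrarily small inverse polynomial to the right side. By \eqref{eq:neg} and induction, some $\eta=\Omega(1/\log n)$ ensures $\E[\Delta_t\mid X_j(t)]\le1/T$ for all $t<T$ and all $j$. The frame then offers $j$ at least $\eta\lambda_jT/4-\pi_j$.

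Follow each frame with a fixed tour of $T$ slots that stays once at every queue and ends at queue $1$. The tour offers $j$ at least $\pi_j$. The offers in successive periods form a stationary ergodic sequence with rate at least $\eta\lambda_j/8$ per slot. The load $\eta\lambda/9$ is therefore stable. All tables have polynomial size, so the scheduler is compact.
\end{proof}

Finally, we return to ACI. It is compact, and the factor $1/((1+\gamma)(1+\beta\tau_{\max}))$ stated for it in \cite{aci} is constant when $\tau_{\max}=2$. Theorem~\ref{thm:dep} excludes such a guarantee for every fixed choice of the tuning parameters $\beta,\gamma$, unless $\mathsf{PSPACE}=\mathsf{MA}$.

For $\beta=\gamma=0$, where the stated factor is $1$, the failure can be seen without any assumption. Take two queues with i.i.d.\ fair ON/OFF links, delay $\tau$ and arrival rates $1/5$. Long visits stabilize this load. ACI with a fixed frame length switches at any decision where its own link is OFF and the other queue is nonempty and ON. Its mean visit length is thus bounded independently of $\tau$, and its throughput is $O(1/\tau)$.

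\section{Summary}

We asked what share of the capacity region a tractable scheduler can guarantee when links vary and switching takes time. Under ETH, no efficient scheduler guarantees a constant share, even with independent links and fixed metric delays. For compact schedulers on systems of polynomial size, and under the stated Merlin--Arthur assumptions, the threshold is $1/\log N$ up to a factor $\log\log N$ with fixed delays. With dependent delays of one or two slots it is $1/N$ up to a factor $N^\epsilon$.

In both reductions most queues are waypoints without traffic, and the links in Theorem~\ref{thm:fixed} have polynomially many states. Our results do not settle fixed delays with two-state links, or delays that arise from a low-dimensional steering geometry. Under our assumptions, a constant guarantee must rely on additional structure, of which these are natural examples.

\end{document}
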